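# Decohered Born Machines and Graphical Models: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller, Roeder and Bradley showed that a tensor network Born machine with every hidden edge decohered is an undirected graphical model, whose potentials are the squared moduli of the cores. Their proof rewrites one tensor network into another and then applies a duality theorem. We give a shorter proof that evaluates the original network as it stands: once the terms killed by copy tensors are discarded, the sum defining the network is the sum defining the graphical model. The argument uses only definitions and holds for arbitrary graphs, bond dimensions and complex cores. We also recover the converse and the conditional independence property of partially decohered models.

## 1 Introduction

Undirected graphical models (UGMs) and tensor networks (TNs) both describe a function of many discrete variables by multiplying local factors and summing over unobserved indices [2]. A UGM produces probabilities because its factors are non-negative. A Born machine (BM) [3] allows complex factors and takes a squared modulus after the sum, so that different values of the hidden indices can interfere.

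Miller, Roeder and Bradley [1] connected these families through *decohered Born machines* (DBMs), in which interference is removed on chosen edges. Their main result, Theorem 1 below, says that removing it on every hidden edge leaves a UGM. Their proof has four steps:

1. Each decoherence operator is split in two, using the rule for rearranging connected networks of copy tensors [4, Theorem 6.45].
2. The pieces are regrouped with the cores and contracted to form a second TN.
3. The new cores are identified as element-wise products, and hence are non-negative.
4. The second TN is converted into a UGM by the duality of Robeva and Seigal [2, Theorem 2.1].

In this work we replace all four steps by one observation. A fully-decohered network contains one copy tensor for each edge of the underlying graph, so its value is a sum with one index per edge. Each core and its conjugate are therefore read at the same entry, and the summand is the product of the claimed potentials. No rewriting rule, intermediate network or duality theorem is needed. The theorem is elementary, and our contribution is only this shorter route to it. The three results stated below are all due to [1].

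**Related Work.** Reading a network as a sum over edge labels is standard, notably in the theory of normal factor graphs [5]. Loeliger and Vontobel [6] use that language for quantum probabilities, and model a measurement by an equality constraint between a variable and its mirror image. Appendix A of [1] writes a DBM as a marginal of a larger BM in order to show non-negativity. Our Equation (4) is an explicit form of that remark, which [1] does not use to prove Theorem 1.

The disappearance of cross terms is also familiar in more structured settings. Glasser et al. [7] represent non-negative matrix product states as locally purified states. Liao et al. [8] show that fully dephasing certain unitary networks replaces each unitary $U$ by the stochastic matrix $(|U_{ij}|^2)$, and they cite [1] for general networks. Squaring a deterministic probabilistic circuit amounts to squaring its parameters [9, 10]. Closest in spirit, Wang and Van den Broeck [11] distinguish monotone from squared circuits by whether latent variables are summed outside or inside the square, and define a hybrid model on structured-decomposable circuits accordingly. We know of no earlier proof of Theorem 1 for arbitrary graphs other than that of [1]. None of these results is used in our proofs.

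## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$, and $x_S$ for the restriction of a tuple $x$ to the coordinates in $S$. A *tensor* is an array of real or complex numbers, and its *modes* are its index positions. A bar denotes entry-wise complex conjugation.

Graphs $G=(V,E)$ are finite and may have dangling edges. An edge is *visible* if it meets one node and *hidden* if it meets two, which gives a partition $E=E_V\sqcup E_H$. The set of edges meeting $v$ is $\mathrm{Inc}(v)$. When each edge $\eta$ has a dimension $d_\eta$, a *labeling* of $G$ is a tuple $x\in\prod_{\eta\in E}[d_\eta]$. We abbreviate $x_{\mathrm{Inc}(v)}$ to $x_v$.

### 2.1 Undirected Graphical Models

A discrete UGM is given by finitely many finite-valued random variables (RVs) and a finite family of non-negative *potentials* $\phi_C$, each depending on a subset $C$ of the RVs. Its joint distribution is

$$
P(x)=\frac1{\mathcal Z}\prod_C\phi_C(x_C),\qquad \mathcal Z=\sum_x\prod_C\phi_C(x_C)>0. \tag{1}
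$$

RVs declared *latent* are summed out to obtain the distribution of the observed ones.

The graph of the UGM joins two RVs whenever some $C$ contains both, so each $C$ is a clique. As in [2], and as in the statement of Theorem 1 in [1], these cliques need not be maximal. To index potentials by maximal cliques, multiply each $\phi_C$ into one maximal clique containing $C$ and give any unused maximal clique the potential $1$. This leaves (1) unchanged.

## 3 Tensor Networks

**Definition 1.** A *tensor network* is a graph $G$ with edge dimensions $d_\eta$ and, at each node $v$, a tensor $A^{(v)}$ with one mode of dimension $d_\eta$ for each $\eta\in\mathrm{Inc}(v)$. These tensors are its *cores*. The network represents their contraction, which is the tensor $\psi$ with entries

$$
\psi_y=\sum_{x:\;x_{E_V}=y}\ \prod_{v\in V}A^{(v)}_{x_v}. \tag{2}
$$

In words, we label all edges, multiply the selected entries, and add over the labelings whose visible part is $y$.

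**Copy Tensors.** The *copy tensor* $\Delta_n$ has $n$ modes of a common dimension. Its entry is $1$ when all $n$ indices agree and $0$ otherwise. Equivalently, $\Delta_n=\sum_a e_a^{\otimes n}$, where $(e_a)$ is the basis in which the cores are written.

## 4 Born Machines

**Definition 2.** The *Born machine* of a TN representing $\psi\ne0$ is the distribution $P(y)\propto|\psi_y|^2$.

The tensor $|\psi_y|^2$ is itself represented by a network, the *composite TN*. We call its edges *wires*, to distinguish them from the edges of $G$. It contains the two cores $A^{(v)}$ and $\overline{A^{(v)}}$ for each $v\in V$, connected as follows.

- For a visible edge $\eta$ at $v$, the $\eta$-modes of $A^{(v)}$ and $\overline{A^{(v)}}$ are wired to a copy tensor $\Delta_3$, whose third wire dangles.
- For a hidden edge $\eta$ between $u$ and $v$, one wire joins the $\eta$-modes of $A^{(u)}$ and $A^{(v)}$, and another joins those of their conjugates.

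The two wires of a hidden edge can carry different labels, and this is the source of interference.

## 5 Decoherence in Coordinates

Decoherence forces these two labels to agree. We use the definition of [1].

**Definition 3.** A *decohered Born machine* is a BM together with a set $E_D\subseteq E_H$. In its composite TN, the two wires of each $\eta\in E_D$ are replaced by a *decoherence operator* $\mathcal D=\Delta_4$, wired to the four $\eta$-modes that they joined. If this network represents the tensor $T$, the distribution of the DBM is $T_y/\sum_{y'}T_{y'}$, where $T\neq0$ is assumed. The DBM is *fully decohered* when $E_D=E_H$.

**Theorem 1** ([1, Theorem 1]). *Consider a fully-decohered Born machine on any graph $G$, with cores $A^{(v)}$. Form the UGM with one RV for each edge of $G$, latent when the edge is hidden, and one potential*

$$\phi_v(x_v)=\big|A^{(v)}_{x_v}\big|^2$$

*for each node $v$. The two models have the same distribution on the visible edges.*

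The complete proof is the single paragraph of Appendix A.1. It applies Equation (2) to the composite TN, where the labelings that survive the copy tensors are just the labelings of $G$.

For the converse, recall the network that [1] associates with a UGM. It has a node $v_C$ for each potential and a node $w_j$ for each RV $X_j$. A hidden edge joins $w_j$ to $v_C$ whenever $X_j$ belongs to $C$. Each $w_j$ also has one visible edge, and its core is a copy tensor.

**Corollary 1** ([1, Corollary 1]). *Given a discrete UGM with potentials $\phi_C$ and arbitrary real-valued functions $\theta_C$, place at each node $v_C$ the core*

$$A^{(v_C)}_{x_C}=e^{2\pi i\,\theta_C(x_C)}\sqrt{\phi_C(x_C)}.$$

*The resulting fully-decohered Born machine has the distribution (1).*

The same evaluation handles partial decoherence. Following [1], we attach an RV to each decohered edge by replacing its $\Delta_4$ with a $\Delta_5$ whose fifth wire dangles. Summing over the fifth index restores $\Delta_4$, so the original DBM is a marginal of this enlarged distribution.

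**Theorem 2** ([1, Theorem 2]). *In a DBM, suppose that $V=V_A\sqcup V_B$ and that $E_C\subseteq E_D$ contains every edge between $V_A$ and $V_B$. Let $Z_C$ be the RVs on $E_C$. Let $X_A$ and $X_B$ be the RVs on the other visible or decohered edges meeting $V_A$ and $V_B$, respectively. Then $X_A$ and $X_B$ are conditionally independent given $Z_C$.*

The proof is in Appendix B. Only the indices of undecohered hidden edges are summed inside the squared modulus. None of these edges crosses the cut, so that sum factors.

## 6 Conclusion

A fully-decohered Born machine and its graphical model are given by the same sum, term by term. Seeing this requires only the definitions of contraction and of a copy tensor. The converse follows by taking square roots, and the conditional independence property follows by evaluating the network in the same way when only some edges are decohered.

## A Expressivity of Fully-Decohered Born Machines

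### A.1 Proof of Theorem 1

*Proof.* Evaluate the composite TN by Equation (2). Each edge $\eta$ of $G$ supplies one copy tensor, $\Delta_3$ or $\Delta_4$, and every wire meets exactly one of these. A labeling of the wires contributes zero unless, for each $\eta$, all wires at its copy tensor carry a common value $x_\eta$. The remaining labelings thus correspond one-to-one to the labelings $x$ of $G$. In the term for $x$, these copy tensors contribute $1$, both cores at $v$ are read at $x_v$, and the dangling wires carry $x_{E_V}$. Hence

$$
T_y=\sum_{x:\;x_{E_V}=y}\ \prod_{v\in V}A^{(v)}_{x_v}\,\overline{A^{(v)}_{x_v}}
=\sum_{x:\;x_{E_V}=y}\ \prod_{v\in V}\phi_v(x_v). \tag{3}
$$

Summing over $y$ gives $\sum_yT_y=\mathcal Z$, and $T_y/\mathcal Z$ is the visible marginal of (1). ∎

### A.2 Proof of Corollary 1

*Proof.* Apply Equation (3). Taking squared moduli turns the core at $v_C$ into $\phi_C$ and leaves the copy tensor at $w_j$ unchanged. A term therefore vanishes unless, for each $j$, every edge at $w_j$ carries the visible value $y_j$. Exactly one labeling does so, and it gives $T_y=\prod_C\phi_C(y_C)$. ∎

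## B Proof of Theorem 2

*Proof.* Write a labeling of $G$ as $(y,z,h)$, with parts on $E_V$, $E_D$ and $E_H\setminus E_D$. Let $\widetilde T$ be the tensor represented by the enlarged composite TN, and evaluate $\widetilde T_{y,z}$ by Equation (2). The copy tensors force all wires of a visible or decohered edge to carry the value prescribed by $(y,z)$. Every other edge has two freely labeled wires, with labels $h_\eta$ between the cores and $h'_\eta$ between their conjugates. Thus

$$
\widetilde T_{y,z}
=\sum_{h,h'}\prod_{v\in V}A^{(v)}_{(y,z,h)_v}\,\overline{A^{(v)}_{(y,z,h')_v}}
=\Big|\sum_h\prod_{v\in V}A^{(v)}_{(y,z,h)_v}\Big|^2. \tag{4}
$$

In particular $T_y=\sum_z\widetilde T_{y,z}\ge0$, so Definition 3 gives a probability distribution for every choice of $E_D$ with $T\ne0$.

Now regroup $(y,z)$ as $(x_A,x_B,z_C)$. No edge of $E_H\setminus E_D$ crosses the cut, so $h$ splits as $(h_A,h_B)$. The cores in $V_A$ depend only on $(x_A,z_C,h_A)$, and those in $V_B$ only on $(x_B,z_C,h_B)$. The last sum in (4) is therefore a sum over $h_A$ times a sum over $h_B$. Calling their squared moduli $f$ and $g$, we have $\widetilde T_{y,z}=f(x_A,z_C)\,g(x_B,z_C)$. For every $z_C$ of positive probability, it follows that

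$$
P(x_A,x_B\mid z_C)=\frac{f(x_A,z_C)}{\sum_{x_A'}f(x_A',z_C)}\cdot\frac{g(x_B,z_C)}{\sum_{x_B'}g(x_B',z_C)},
$$

which is a product distribution. ∎
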